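# A short proof of the prisoner's dilemma classification for symmetric two-band water-filling, with corrected near-far rate bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laufer, Leshem and Messer showed that, on a symmetric two-user, two-band Gaussian interference channel with crosstalk gain $0<h<1$, the choice between iterative water-filling (IWF) and frequency division multiplexing (FDM) is a deadlock, a prisoner's dilemma or a chicken game. Two crosstalk thresholds separate the cases. We derive this classification, with the same thresholds and sum-rate conclusions, from one difference-of-squares identity in place of six polynomial inequalities. We also treat their two-band near-far model, neglecting crosstalk into the strong user as they do. Their two rate-region theorems are false as printed. We give short proofs of corrected versions, including an exact formula for fixed margin IWF.

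## I. Introduction

Digital subscriber lines in a common binder disturb one another through crosstalk. In the iterative water-filling (IWF) algorithm of Yu, Ginis and Cioffi [2], each modem repeatedly fits its spectrum to the interference it measures. The fixed points are Nash equilibria, and they can be worse for every user than an agreed division of the spectrum (FDM).

Laufer, Leshem and Messer [1] determined when this happens on a symmetric channel with two users and two bands. As the crosstalk grows, the choice between IWF and FDM changes from a deadlock to a prisoner's dilemma and then to a chicken game. We take this classification to be their main theorem. The tutorial [4] restates it without proof and credits the conference paper [3], which we have not seen. The only proof we know is the one in [1]. It makes six separate comparisons of payoffs and reduces each to a polynomial inequality. The order of the two thresholds is shown there only in a plot.

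Parts of the picture have since been generalized. Altman, Avrachenkov and Garnaev [7] proved uniqueness of the equilibrium in symmetric water-filling games. Leshem and Zehavi [5] compared FDM with competition for many users. Zhao and Pottie [6, Lemma 4] compared flat FDM with flat sharing, which gives the first threshold and shows that it is below $1/2$. These results do not order the payoffs that arise when one user cooperates and the other competes.

Our proof measures each strategy by its distance from the flat spectrum. The payoff then becomes the logarithm of a ratio of two differences of squares. The best response and the largest payoff can be read off from this ratio. The other three payoffs are ordered like three explicit numbers $h^2$, $h$ and $q$, and the three games correspond to the three possible positions of $q$.

The paper [1] also has two theorems on a near-far channel, one for fixed margin IWF (FM-IWF) and one for dynamic FDM (DFDM). We cover both. For FM-IWF, a chain of estimates is replaced by solving one equation.

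Three statements of [1] cannot be proved as printed, and we prove corrected forms:

- The auxiliary sum-rate inequality $2R>T+N$ fails for weak crosstalk. Our replacement gives the sum-rate conclusions that were drawn from it.
- The FM-IWF bounds are reversed and omit a bandwidth factor.
- The DFDM bounds use an incorrect water-filling level.

Section II fixes the model. Section III proves the classification. Section IV treats the near-far channel, and the DFDM proof is in the Appendix. No result of [1] is used in the proofs.

## II. The Gaussian interference game

Each user chooses a power spectral density (PSD) under a total power limit and treats interference as noise. On a band of width $B$, a received signal PSD $p$ and a noise-plus-interference PSD $n>0$ give the rate $B\log_2(1+p/n)$. A user's payoff is the sum of these rates over the bands.

**Definition 2.1.** A *best response* maximizes a user's payoff while the other user's PSD is held fixed. A *Nash equilibrium* is a pair of mutual best responses. *IWF* is the iteration of best responses. In *FM-IWF*, a user with a target rate instead responds with the PSD of least total power that meets the target.

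Besides standard mean inequalities and Jensen's inequality, we use only the classical water-filling rule [8, Ch. 9], and that only in the Appendix. It says that, for a fixed total of $p$, the rate is maximized by $p=(L-n)^+$, where the constant $L$ is chosen to give that total.

## III. The prisoner's dilemma in the symmetric $2\times2$ game

There are two bands, each of weight $1/2$. Both users have unit power and unit direct gains. All crosstalk power gains equal $h\in(0,1)$, and the noise power in each band is $s=1/\mathrm{SNR}>0$.

User I splits its power as $\left(\frac{1+x}2,\frac{1-x}2\right)$ and user II as $\left(\frac{1-y}2,\frac{1+y}2\right)$, where $x,y\in[-1,1]$. In the notation of [1], $x=1-2\alpha$ and $y=1-2\beta$. Put
$$v=2s+h.$$
The payoff of user I is
$$
C(x,y)=\frac12\log_2\left(1+\frac{1+x}{v-hy}\right)+\frac12\log_2\left(1+\frac{1-x}{v+hy}\right), \tag{1}
$$
and that of user II is $C(y,x)$. Multiplying the two brackets gives
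$$
4^{C(x,y)}=\frac{(v+1)^2-(x-hy)^2}{v^2-(hy)^2}. \tag{2}
$$

**Claim 3.1.** *The unique best response to $y$ is $x=hy$. The unique Nash equilibrium is $x=y=0$, and IWF converges to it.*

*Proof.* In (2), $x$ appears only in the term $-(x-hy)^2$. The rest follows from $0<h<1$. ∎

Now give each user two options. To cooperate (FDM) is to stay in one's own band, that is, to play $1$. To compete (IWF) is to play the best response. By Claim 3.1 the payoffs are those of Table I.

**Table I.** Payoffs of user I.

| | II cooperates | II competes |
|---|---|---|
| **I cooperates** | $R=C(1,1)$ | $N=C(1,h)$ |
| **I competes** | $T=C(h,1)$ | $P=C(0,0)$ |

**Theorem 3.1.** *Fix $s>0$. Each of the equations*
$$
h^2+2sh-s=0,\qquad h^3+\left(2s+\tfrac12\right)h^2-\tfrac12h-s=0 \tag{3}
$$
*has exactly one positive root. Call these $h_1$ and $h_2$, respectively. Then $0<h_1<\frac12<h_2<1$, and:*

- *(A) $T>P>R>N$ for $0<h<h_1$ (deadlock);*
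- *(B) $T>R>P>N$ for $h_1<h<h_2$ (prisoner's dilemma);*
- *(C) $T>R>N>P$ for $h_2<h<1$ (chicken).*

*Moreover, for every $0<h<1$,*
$$
T+N<R+\max(P,R). \tag{4}
$$

*Proof.* Put $a=h/v$ and $b=(1-h)/(v+1)$. By (2),
$$
4^{P-T}=1-a^2,\qquad 4^{R-T}=1-b^2, \tag{5}
$$
so $T>P$ and $T>R$. Next put $q=v/(2v+1)$. By (1),
$$
4^N=1+\frac2{v-h^2},\qquad 4^R=1+\frac2{v-h},\qquad 4^P=\left(1+\frac1v\right)^2=1+\frac2{v-q}. \tag{6}
$$
The denominators are positive, so $N,R,P$ are ordered exactly as $h^2,h,q$. Since $h^2<h$, it remains to locate $q$. For $h>0$ the function
$$
g(h)=\frac hq=2h+\frac h{2s+h}
$$
increases strictly and continuously from $0$ to $\infty$, and so does $hg(h)=h^2/q$. Each therefore crosses $1$ exactly once. Clearing denominators in $g(h)=1$ and $hg(h)=1$ gives (3), so the crossings are at $h_1$ and $h_2$. Since $1<g(\frac12)<2$ and $g(1)>1$, we have $h_1<\frac12<h_2<1$. This proves (A)–(C).

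Finally, (6) gives
$$
1-4^{N-R}=\frac{2h(1-h)}{(v-h^2)(v+2-h)}>\frac{2h(1-h)}{v(2v+2)}=ab\ge\min(a,b)^2 .
$$
By (5) the last term equals $1-4^{\max(P,R)-T}$. Hence $N-R<\max(P,R)-T$, which is (4). ∎

The roots $h_1=\sqrt{s^2+s}-s$ and $h_2$ are the thresholds $h_{\lim1}$ and $h_{\lim2}$ of [1]. Equations (5) and (6) also settle the boundary cases: $P=R$ at $h=h_1$, $P=N$ at $h=h_2$, and $T=P>R=N$ at $h=0$.

In (A) and (B), competing is strictly dominant because $T>R$ and $P>N$. In (C), the pure equilibria of Table I are the two outcomes in which exactly one user competes. The possible sum rates are $2P$, $2R$ and $T+N$, and by (4) the last is never the largest. So, among the four outcomes, mutual IWF has the largest sum rate in (A), and mutual FDM has it in (B) and (C).

**Remark.** In [1], and again in [4], the sum-rate conclusions are based on $2R>T+N$. For $h\ge h_1$ this is (4). For fixed $s$ and small $h$ it is false: as $h\to0$, (6) gives $R-N\to0$, while (5) shows that $T-R$ has a positive limit.

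## IV. The near-far problem

From here on, $P$ denotes each user's power limit, as in [1]. The two bands have widths $W_1$ and $W_2$. Write $W=W_1+W_2$ and $\rho=W_1/W$.

The weak user I can use only band 1, and spends its full power there. It has direct power gain $\alpha$, incoming crosstalk gain $\beta$ and noise PSD $N_1$. The strong user II has unit gain and noise PSD $N_2$ in both bands. All these parameters are positive. As in [1, Sec. IV-B], crosstalk into user II is neglected.

User II has a target rate $R_2$, which we assume to be feasible:
$$
0\le R_2\le W\log_2\left(1+\frac P{N_2W}\right). \tag{7}
$$
We seek the resulting rate $R_1$ of user I.

### A. Fixed margin water-filling

If user II spreads power $z$ evenly over band 1, user I obtains
$$
F(z)=W_1\log_2\left(1+\frac{\alpha P}{W_1N_1+\beta z}\right),
$$
which decreases strictly in $z$. To compare with [1], put
$$
r=\frac{R_2}W,\qquad \overline{\mathrm{SNR}}_2=\left(\frac P{N_2W_1}\right)^{\rho}\left(\frac P{N_2W_2}\right)^{1-\rho},\qquad Q=\frac{2^rP}{\overline{\mathrm{SNR}}_2}.
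$$
The bandwidth limited regime of [1] is $r\ge1$.

**Theorem 4.1.** *In this model, under (7), FM-IWF gives exactly*
$$
R_1=F(P_1),\qquad P_1=N_2W_1(2^r-1). \tag{8}
$$
*In particular, if $r\ge1$ then*
$$
F(2\rho Q)\le R_1\le F(\rho Q/2). \tag{9}
$$

*Proof.* By Jensen's inequality, a PSD with mean $p$ gives user II a rate of at most $W\log_2(1+p/N_2)$, with equality exactly when the PSD is flat. The least-power PSD is therefore the constant $N_2(2^r-1)$, which gives (8). By the definition of $Q$,
$$
\frac{P_1}{\rho Q}=\frac{1-2^{-r}}{\kappa},\qquad \kappa=\rho^\rho(1-\rho)^{1-\rho}. \tag{10}
$$
For $r\ge1$ the numerator $1-2^{-r}$ lies in $[\frac12,1]$. So does $\kappa$, because the weighted AM–GM inequality gives $1\le1/\kappa\le\frac\rho\rho+\frac{1-\rho}{1-\rho}=2$. The ratio thus lies in $[\frac12,2]$, and (9) follows. ∎

**Remark.** Theorem 4.1 of [1] reads $F(Q/2)\le R_1\le F(2Q)$. This is impossible, since $F$ is strictly decreasing. The argument in [1] places the *total* power of user II in $[Q/2,2Q]$, and only a fraction $\rho$ of that power falls in band 1. Thus (9) is the statement that the argument supports.

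Reversing the printed inequalities is not enough. The bound $F(2Q)\le R_1$ is true and is weaker than ours. By (10), the bound $R_1\le F(Q/2)$ is equivalent to $2\rho(1-2^{-r})\ge\kappa$. Since $\kappa$ is a weighted geometric mean of $\rho$ and $1-\rho$, this holds for all $r\ge1$ when $W_1\ge W_2$, and fails at $r=1$ when $W_1<W_2$.

### B. Dynamic FDM

For $t\in[0,1]$, let user II spread its full power evenly over band 2 and a fraction $t$ of band 1, a total width of $B_t=tW_1+W_2$. DFDM uses the smallest $t$ that achieves $R_2$. Define
$$
\sigma=\frac{\alpha P}{W_1},\qquad d_t=\frac{\beta P}{B_t},\qquad \ell_t=\min\left\{\sigma+td_t,\ \frac{\sigma}{1-t}\right\},
$$
with $\sigma/0=\infty$, and
$$
G(t)=(1-t)W_1\log_2\left(1+\frac{\ell_t}{N_1}\right)+tW_1\log_2\left(1+\frac{(\ell_t-d_t)^+}{N_1+d_t}\right).
$$

**Theorem 4.2.** *In this model, under (7), let $\lambda$ be the fraction chosen by DFDM. Let $\lambda_{\min}$ and $\lambda_{\max}$ be, respectively,*
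$$
\frac1{W_1}\left(\frac{R_2}{\log_2\left(1+\frac P{N_2W_2}\right)}-W_2\right)
\quad\text{and}\quad
\frac1{W_1}\left(\frac{R_2}{\log_2\left(1+\frac P{N_2W}\right)}-W_2\right),
$$
*each clipped to $[0,1]$. Then*
$$
G(\lambda_{\max})\le R_1=G(\lambda)\le G(\lambda_{\min}).
$$

See the Appendix for the proof.

**Remark.** The numbers $\lambda_{\min}$ and $\lambda_{\max}$ are those of [1, Theorem 4.2]. The rate expression derived there agrees with $G(t)$ when $W_1=1$, $\alpha=\beta$ and $\ell_t\ge d_t$, but it is not valid in general. For example, take $W_1<1$ and $R_2=W_2\log_2(1+P/(N_2W_2))$, so that $\lambda=\lambda_{\min}=0$. The printed upper bound is then $W_1\log_2(1+\alpha P/N_1)$, which is less than the true rate $F(0)$.

## V. Conclusions

For the symmetric two-band game with $0<h<1$, the payoff formula (2) yields the equilibrium, the three payoff orderings and the outcome with the best sum rate. It also shows that $h=1/2$ gives a prisoner's dilemma at every SNR. In the near-far model without crosstalk into the strong user, the FM-IWF trade-off has the closed form (8), from which the corrected bounds follow directly.

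## Appendix: Proof of the dynamic FDM bounds

*The rate.* At fraction $t$, user I sees the noise PSD $N_1$ on a width $(1-t)W_1$ and $N_1+d_t$ on a width $tW_1$. Water-filling gives received signal PSDs $\ell$ and $(\ell-d_t)^+$ on these parts. The power constraint is
$$
\sigma=(1-t)\ell+t(\ell-d_t)^+=\max\{(1-t)\ell,\ \ell-td_t\}.
$$
Hence $\ell=\ell_t$, and the rate is $G(t)$.

*The range of $\lambda$.* This step follows [1]. If $\lambda>0$, minimality and continuity give
$$
B_\lambda=\frac{R_2}{\log_2\left(1+P/(N_2B_\lambda)\right)}.
$$
Using $W_2\le B_\lambda\le W$ on the right yields $\lambda_{\min}\le\lambda\le\lambda_{\max}$. If $\lambda=0$, band 2 alone supports $R_2$, so $\lambda_{\min}=0$ and the same inequalities hold.

*Monotonicity.* It remains to show that $G$ is nonincreasing. This needs an argument, because the interference PSD $d_t$ falls as the disturbed band widens. We use convexity of the rate in the interference, as in [6, Lemma 3].

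Let $t<u$, and take the disturbed sub-band for $t$ to lie inside the one for $u$. Let user I face the interference for $t$ while using the PSD that is optimal for $u$. Outside the larger sub-band, its rate is the same as for $u$. Inside, its received signal PSD is a constant $p\ge0$. The mean interference PSD there is $td_t/u$, which is at most $d_u$ because $td_t=\beta Pt/(tW_1+W_2)$ increases with $t$.

The function $z\mapsto\log_2(1+p/(N_1+z))$ is convex and nonincreasing. By Jensen's inequality, the rate inside is therefore at least what it was for $u$. Optimizing the PSD can only help, so $G(t)\ge G(u)$. ∎

## References

[1] A. Laufer, A. Leshem and H. Messer, "Game theoretic aspects of distributed spectral coordination with application to DSL networks," arXiv:cs/0602014, 2006.

[2] W. Yu, G. Ginis and J. M. Cioffi, "Distributed multiuser power control for digital subscriber lines," *IEEE J. Sel. Areas Commun.*, vol. 20, no. 5, pp. 1105–1115, 2002.

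[3] A. Laufer and A. Leshem, "Distributed coordination of spectrum and the prisoner's dilemma," in *Proc. IEEE DySPAN*, 2005.

[4] A. Leshem and E. Zehavi, "Game theory and the frequency selective interference channel - A tutorial," arXiv:0903.2174, 2009.

[5] A. Leshem and E. Zehavi, "Cooperative game theory and the Gaussian interference channel," arXiv:0708.0846, 2007.

[6] Y. Zhao and G. J. Pottie, "Optimal spectrum management in multiuser interference channels," arXiv:1102.3758, 2011.

[7] E. Altman, K. Avrachenkov and A. Garnaev, "Closed form solutions for symmetric water filling games," arXiv:0707.3936, 2007.

[8] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.
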